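# A Short Proof of the Dokov–Morton Lower Bounds on the Expectation of a Convex Function

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the second-order lower bounds of Dokov and Morton. They apply to any real-valued convex function of a nondegenerate random variable on a bounded interval with given mean and variance. Each bound is a minimum of four expressions, and we show that all four are instances of Edirisinghe's two-point bound. The proof uses only Jensen's inequality and the fact that three homogeneous linear equations in four unknowns have a nonzero solution. The bounds for random vectors with independent, nondegenerate components on a hyperrectangle follow.

*Key words*: Jensen's inequality; generalized moment problems; stochastic programming bounds
*MSC subject classification*: Primary: 90C15; secondary: 60E15
*OR/MS subject classification*: Primary: Programming, stochastic

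---

**1. Introduction.** This paper gives an elementary proof of the main theorem of Dokov and Morton [1, Theorem 3.1], with the same hypotheses and the full range of parameters. That theorem bounds the expectation of a convex function from below, using the mean, the variance, and a bounded interval containing the support.

When only the mean is known, the best lower bound is that of Jensen [4]. Edirisinghe [2] improves on it by using second moments; in one dimension his bound evaluates the function at two points. Dokov and Morton [1] obtain a two-parameter family of bounds whose weakest member is Edirisinghe's. For the role of bounds in stochastic programming, see Narum et al. [7].

The only earlier proof of the theorem that we know is the original one. It invokes the extreme-point theory of Karr [5] to reduce a generalized-moment problem to three-point distributions. It then eliminates the weights to obtain a nonlinear program in the three points and splits that program into four branches. One branch is estimated by successive relaxations and two derivative calculations, and the other three are left to analogy.

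Our starting point is that, in each of those branches, the distribution gives no mass to a certain interval, and that this property alone yields the estimate. If the empty interval lies at an end of the domain, we apply the two-point bound on the shorter domain. If it lies next to the mean, we replace the function there by its chord and apply the two-point bound to the result. A single reweighting empties one of the four intervals, so we need neither extreme-point theory nor the nonlinear program.

Both of our tools are known, and we claim no novelty for them or their proofs. The first is the univariate bound of Edirisinghe [2]. We derive it from Jensen's inequality under a change of density, a standard device (see, e.g., Merhav [6, §1]). The second is the elimination step in the usual proof of Carathéodory's theorem. The same reweighting on disjoint sets appears in Pinelis [8, proof of Theorem 1]; related results on moment sets are due to Richter [9], Karr [5], and Winkler [10]. Our contribution is to show that these two tools give exactly the four expressions of [1].

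The two tools are proved in §2 and the main theorem in §3. Section 4 treats random vectors, and §5 is a summary.

**2. Distributions with two given moments.** Let $\mathcal P$ be the set of Borel probability measures on a finite interval $[a,b]$ with first and second moments $m_1$ and $m_2$. We assume that $\mathcal P$ is nonempty and that $\sigma^2=m_2-m_1^2>0$. We write $E^P$ for expectation when $\xi$ has distribution $P$. Following [1], put

$$A_v=m_1-\frac{\sigma^2}{v-m_1}\quad (v>m_1),\qquad B_v=m_1+\frac{\sigma^2}{m_1-v}\quad (v<m_1),$$

and let $A=A_b$ and $B=B_a$.

A real-valued convex function on $[a,b]$ is bounded and Borel measurable, so all expectations below exist. We do not assume continuity at the endpoints. Jensen's inequality does not need it, because a distribution whose mean is an endpoint is a point mass.

LEMMA 2.1 (EDIRISINGHE'S BOUND). *Suppose that $Q\in\mathcal P$ is concentrated on $[s,t]\subseteq[a,b]$ and that $g\colon[s,t]\to\mathbb R$ is convex. Then $s\le A_t<m_1<B_s\le t$, and*

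$$E^Q g(\xi)\ \ge\ \frac{B_s-m_1}{B_s-A_t}\,g(A_t)+\frac{m_1-A_t}{B_s-A_t}\,g(B_s). \tag{1}$$

PROOF. Since $\sigma^2>0$, we have $s<m_1<t$. Define two probability measures on $[s,t]$ by

$$dQ_-(u)=\frac{t-u}{t-m_1}\,dQ(u),\qquad dQ_+(u)=\frac{u-s}{m_1-s}\,dQ(u).$$

Their means are $A_t$ and $B_s$, because $E^Q[(\xi-m_1)(t-\xi)]=-\sigma^2$ and $E^Q[(\xi-m_1)(\xi-s)]=\sigma^2$. In particular, both points lie in $[s,t]$.

With $\lambda=(t-m_1)/(t-s)$ we have $Q=\lambda Q_-+(1-\lambda)Q_+$. Jensen's inequality for $Q_-$ and $Q_+$ therefore gives

$$E^Qg(\xi)\ge\lambda g(A_t)+(1-\lambda)g(B_s).$$

Taking means in the same decomposition gives $m_1=\lambda A_t+(1-\lambda)B_s$, so $\lambda=(B_s-m_1)/(B_s-A_t)$. □

LEMMA 2.2. *Suppose that $P\in\mathcal P$, that $f$ is a bounded Borel function on $[a,b]$, and that $I_1,\dots,I_4$ are disjoint, possibly empty, subintervals of $[a,b]$. Then there is a $Q\in\mathcal P$ such that $E^Qf(\xi)\le E^Pf(\xi)$ and $Q(I_j)=0$ for some $j$.*

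PROOF. If some $P(I_j)$ is zero, take $Q=P$. Otherwise, let $h=\sum_{j=1}^4c_j\mathbf 1_{I_j}$, where $(c_1,\dots,c_4)$ is a nonzero solution of the three homogeneous linear equations

$$E^P h(\xi)=E^P[\xi h(\xi)]=E^P[\xi^2h(\xi)]=0. \tag{2}$$

Changing the sign of $h$ if necessary, we may assume that $E^P[f(\xi)h(\xi)]\ge0$. Since $\sum_jc_jP(I_j)=0$ and every $P(I_j)$ is positive, some $c_j$ is positive. Multiply $h$ by a positive constant so that $\max_jc_j=1$.

Now set $dQ=(1-h)\,dP$. This measure is nonnegative, and it belongs to $\mathcal P$ by (2). It vanishes on any $I_j$ with $c_j=1$, and $E^Qf(\xi)=E^Pf(\xi)-E^P[f(\xi)h(\xi)]\le E^Pf(\xi)$. □

**3. The second-order lower bounds.** We can now prove the theorem.

THEOREM 3.1 (DOKOV AND MORTON). *Suppose that $f\colon[a,b]\to\mathbb R$ is convex and that $\xi$ has a distribution $P$ on $[a,b]$ with mean $m_1$ and variance $\sigma^2>0$. For every $y\in[B,b]$ and $z\in[a,A]$,*

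$$E^Pf(\xi)\ \ge\ L(y,z)=\min\{L_1(y),L_1'(y),L_2(z),L_2'(z)\}, \tag{3}$$

*where*

$$\begin{aligned}
L_1(y)&=\frac{B-m_1}{B-A_y}f(A_y)+\frac{m_1-A_y}{B-A_y}f(B),\\
L_1'(y)&=\frac{B-m_1}{B-A}f(A)+\frac{m_1-A}{B-A}\left(\frac{y-B}{y-m_1}f(m_1)+\frac{B-m_1}{y-m_1}f(y)\right),\\
L_2(z)&=\frac{B_z-m_1}{B_z-A}f(A)+\frac{m_1-A}{B_z-A}f(B_z),\\
L_2'(z)&=\frac{B-m_1}{B-A}\left(\frac{m_1-A}{m_1-z}f(z)+\frac{A-z}{m_1-z}f(m_1)\right)+\frac{m_1-A}{B-A}f(B).
\end{aligned}$$

PROOF. Since $z\le A<m_1<B\le y$, the intervals

$$[a,z),\qquad(z,m_1),\qquad(m_1,y),\qquad(y,b]$$

are disjoint. By Lemma 2.2, some $Q\in\mathcal P$ vanishes on one of them and satisfies $E^Pf(\xi)\ge E^Qf(\xi)$. It suffices to show that $E^Qf(\xi)$ is at least one of the four expressions.

*Case 1. $Q$ vanishes on an outer interval.* If that interval is $(y,b]$, then (1) with $g=f$ and $[s,t]=[a,y]$ reads $E^Qf(\xi)\ge L_1(y)$. If it is $[a,z)$, then (1) with $g=f$ and $[s,t]=[z,b]$ reads $E^Qf(\xi)\ge L_2(z)$.

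*Case 2. $Q$ vanishes on an inner interval $I$.* Let $\ell$ be the affine function that agrees with $f$ at the endpoints of $I$, and let $g=\max\{f,\ell\}$. Then $g$ is convex. By convexity of $f$, we have $g=\ell$ on the closure of $I$ and $g=f$ outside $I$. Hence (1) with $[s,t]=[a,b]$ gives

$$E^Qf(\xi)=E^Qg(\xi)\ \ge\ \frac{B-m_1}{B-A}\,g(A)+\frac{m_1-A}{B-A}\,g(B). \tag{4}$$

If $I=(m_1,y)$, then $g(A)=f(A)$, and $g(B)=\ell(B)$ is the term in parentheses in $L_1'(y)$. The right-hand side of (4) is then $L_1'(y)$. If $I=(z,m_1)$, then $g(B)=f(B)$, and $g(A)=\ell(A)$ is the term in parentheses in $L_2'(z)$. The right-hand side of (4) is then $L_2'(z)$. □

The proof explains why (3) has four terms: there are three constraints to preserve (mass, mean, and second moment), so among any four disjoint intervals one can be emptied. It also yields Corollaries 3.1 and 3.2 of [1] by a comparison of chords.

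COROLLARY 3.1. *In the setting of Theorem 3.1, for all $y\in[B,b]$ and $z\in[a,A]$,*

$$L(y,z)\ \ge\ EB=\frac{B-m_1}{B-A}f(A)+\frac{m_1-A}{B-A}f(B),$$

*and*

$$E^Pf(\xi)\ \ge\ L(B_z,z)=\min\{L_1'(B_z),L_2'(z)\}.$$

PROOF. For convex $g$ and $u<m_1<v$, let $C_g(u,v)$ be the height at $m_1$ of the chord of $g$ over $[u,v]$. Enlarging $[u,v]$ cannot decrease this height, because the longer chord lies on or above $g$ at $u$ and $v$. Let $g_1$ and $g_2$ be the functions of Case 2 for $I=(m_1,y)$ and $I=(z,m_1)$, respectively. Then

$$L_1(y)=C_f(A_y,B),\quad L_1'(y)=C_{g_1}(A,B),\quad L_2(z)=C_f(A,B_z),\quad L_2'(z)=C_{g_2}(A,B).$$

Each of these is at least $C_f(A,B)=EB$, since $A_y\le A$, $B_z\ge B$, and $g_1,g_2\ge f$.

Next take $y=B_z$, which lies between $B_a=B$ and $B_A=b$. Then $A_y=z$, so

$$L_1(y)=C_f(z,B)=C_{g_2}(z,B)\ge L_2'(z),\qquad L_2(z)=C_f(A,y)=C_{g_1}(A,y)\ge L_1'(y).$$

The second assertion now follows from (3). □

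**4. Multivariate extension.** For completeness we deduce [1, Theorem 5.1], whose proof is outlined there. We replace one marginal at a time, a familiar approach to moment problems with independent variables (cf. Hoeffding [3]).

Each of the four expressions in Theorem 3.1 is a convex combination of values of $f$. It is therefore the expectation of $f$ under a distribution with at most three atoms, and that distribution does not depend on $f$.

Let $\xi_i$ have distribution $P_i$ on $[a_i,b_i]$, with positive variance, and let $A_i$ and $B_i$ now denote the points $A$ and $B$ for this component. Fix $y_i\in[B_i,b_i]$ and $z_i\in[a_i,A_i]$. Write $Q_{i1}$, $Q_{i1'}$, $Q_{i2}$, and $Q_{i2'}$ for the distributions that represent $L_1(y_i)$, $L_1'(y_i)$, $L_2(z_i)$, and $L_2'(z_i)$ for $\xi_i$.

THEOREM 4.1 (DOKOV AND MORTON). *Suppose that $\xi_1,\dots,\xi_d$ are as above and independent, and that $f\colon\prod_{i=1}^d[a_i,b_i]\to\mathbb R$ is convex. Then*

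$$Ef(\xi_1,\dots,\xi_d)\ \ge\ \min_{j_1,\dots,j_d\in\{1,1',2,2'\}}\int f\,d(Q_{1j_1}\otimes\cdots\otimes Q_{dj_d}). \tag{5}$$

PROOF. The function $f$ is bounded above by its largest value at a vertex, and below by a supporting affine function at an interior point. It is Borel measurable because it is continuous on the relative interior of each of the finitely many faces. Thus Fubini's theorem applies.

Start from $P_1\otimes\cdots\otimes P_d$, and suppose that its first $i-1$ factors have been replaced by $Q_{1j_1},\dots,Q_{i-1,j_{i-1}}$. Integrating $f$ against all the current factors except the $i$th gives a real-valued convex function $\varphi$ on $[a_i,b_i]$. By Theorem 3.1, there is an index $j_i$ with $\int\varphi\,dP_i\ge\int\varphi\,dQ_{ij_i}$. Replacing $P_i$ by $Q_{ij_i}$ therefore does not increase the integral of $f$. After $d$ replacements we obtain (5). □

**5. Summary.** We have proved the Dokov–Morton bounds for every real-valued convex function and every nondegenerate distribution on a bounded interval. One reweighting empties one of four intervals while preserving the first two moments and not increasing the expectation. Edirisinghe's two-point bound, applied on a shorter domain or after inserting a chord, then gives one of the four expressions. The bounds for independent components follow by treating one coordinate at a time.
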